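# Detection times of adaptive p-to-e calibrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hore, Wang and Ramdas (2026) build sequential tests by learning a p-to-e calibrator with the online Grenander estimator, and prove that the resulting wealth has the optimal long-run growth rate. We ask how long such a test takes to reject when the signal is weak. Let $N$ be the order of the sample size needed by an oracle who knows the alternative. At a fixed level, the online Grenander test needs order $N\log^2N$ observations, and its rejection time has a cutoff whose location we determine exactly. Restarting it, and staking only a fraction of the wealth on the estimate, reduces this to $N\sqrt{\log N\,\log\log N}$ for every decreasing density, bounded or not. No sequential test improves this worst-case order outside a vanishing fraction of signal strengths, and the bounds also match in their dependence on the level. For arbitrary alternatives, the optimal order is $N\log N\,(\log\log\log N)^2/\log\log N$. A single adaptive calibrator attains both optimal orders.

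## 1 Introduction

This paper is about the number of p-values that an adaptive calibrator must see before it rejects. Let $P_1,P_2,\ldots\in(0,1]$ be observed sequentially. The null hypothesis $H_0$ consists of all joint laws with
$$\mathbb P(P_t\le u\mid P_1,\ldots,P_{t-1})\le u\qquad\text{for all }t\ge1,\ u\in(0,1].$$
A *level-$\alpha$ test* is a stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ under every such law.

Let $\mathcal D$ be the class of non-increasing densities on $(0,1]$, whose members serve as p-to-e calibrators (Vovk and Wang, 2021). An *adaptive calibrator* is a predictable sequence $h=(h_t)$ in $\mathcal D$. It defines a wealth process and, by Ville's inequality, a level-$\alpha$ test:
$$M_n(h)=\prod_{t=1}^nh_t(P_t),\qquad \tau_\alpha(h)=\inf\{n:M_n(h)\ge1/\alpha\}.$$
A mixture of such wealth processes is again one, with $h_t$ the wealth-weighted average of the component calibrators.

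Fix $0<a<1<b<\infty$, and let $\mathcal D_{a,b}$ contain the members of $\mathcal D$ with values in $[a,b]$. Hore, Wang and Ramdas (2026) choose $h_t$ by online monotone density estimation. For iid p-values with density $q\in\mathcal D_{a,b}$, they show that the expected log-wealth is at least $nK-O(n^{1/3})$, where $K=\int q\log q$. The slope $K$ is optimal. However, this bound is positive only once $n\gtrsim K^{-3/2}$, whereas an oracle stops after order $1/K$ steps. We determine how much delay learning the calibrator really causes.

### 1.1 Detection time and the oracle benchmark

Under the alternative, the $P_t$ are iid with a law $Q$ on $(0,1]$. We also write $Q(u)$ for its distribution function, and $U$ for the uniform law. Let $q^*\in\mathcal D$ be the left derivative of the least concave majorant $Q^*$ of $Q$. This is the log-optimal calibrator (compare Patilea, 2001), and it equals $q$ when $Q$ has a density $q\in\mathcal D$. We measure the signal by
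$$H=H(Q)=\int_0^1\bigl(\sqrt{q^*}-1\bigr)^2\in[0,2].$$
It vanishes exactly when $Q(u)\le u$ for all $u$.

Our upper bounds concern $\mathbb E_Q\tau$. Our lower bounds concern the median $\operatorname{med}_Q\tau=\min\{n:\mathbb P_Q(\tau\le n)\ge1/2\}$, which is at most $2\,\mathbb E_Q\tau$. A standard two-point argument identifies $N=1/H$ as the oracle's sample size.

**Proposition 1.1.** *Let $H(Q)>0$ and $\alpha\le1/4$. Every level-$\alpha$ test has $\operatorname{med}_Q\tau\ge1/(16H)$, and $\operatorname{med}_Q\tau_\alpha(q^*)\le\lceil\log(4/\alpha)/H\rceil$.*

Throughout, $c,C$ are positive constants that depend at most on $a,b$ and may change between lines.

### 1.2 Earlier work on the price of adaptation

The closest result is due to Acharya, Jafarpour, Orlitsky and Suresh (2013). For non-sequential testing of whether a monotone distribution is uniform, they show that order $N\sqrt{\log N}$ samples are sufficient and sometimes necessary. Wei, Wainwright and Guntuboyina (2019) find the corresponding factor for the monotone cone in Gaussian noise. The factor $\sqrt{\log N}$ in our results therefore originates in these works.

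In sequential testing, Farrell (1964) showed that an unknown signal strength costs a factor $\log\log N$. Agrawal, Ram and Ramdas (2026) extend this lower bound to general composite hypotheses and give conditions under which it is attained. In our problem it cannot be attained. The correct factor is also neither the maximum nor the product of $\sqrt{\log N}$ and $\log\log N$.

Su, Wang and Zhao (2026) stake an adaptive fraction on a *fixed* calibrator and average the result with the online Grenander wealth. We stake a fraction on the *estimated* calibrator and mix over that fraction as in Cover (1991). Estimating a direction on one sample and testing it on another is the idea behind cross U-statistics (Kim and Ramdas, 2024).

Our problem with arbitrary alternatives is related to testing a Gaussian orthant. Blanchard, Carpentier and Gutzeit (2018) show that this is as hard as estimation, up to logarithmic factors.

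### 1.3 Our contributions

**Decreasing alternatives.**

- We prove that the online Grenander test has a cutoff at time $\log^2(1/K)/(4K)$, whatever the level and the shape of $q\in\mathcal D_{a,b}$.
- We give a fractional version with expected detection time $O\bigl(N(\ell+\sqrt{\ell\log N})\bigr)$, where $\ell\asymp\log(1/\alpha)+\log\log N$, for every $q\in\mathcal D$.
- We prove a Kraft-type inequality for all sequential tests, which shows that this bound is sharp.

**Arbitrary alternatives.**

- We determine the minimax detection time, at any fixed level $\alpha\le 1/4$, up to a constant factor.
- We combine our constructions into one calibrator that has both optimal orders and remains asymptotically log-optimal.

**Organization of the paper.** Section 2 treats decreasing alternatives and Section 3 arbitrary ones. Section 4 discusses limitations. Appendix A contains the remaining proofs and Appendix B the supporting lemmas.

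## 2 Detecting decreasing alternatives

Let $\hat f_n$ maximize $\sum_{i\le n}\log f(P_i)$ over $f\in\mathcal D_{a,b}$. Any measurable, left-continuous choice of maximizer will do.

**Online Grenander calibrator.** The OG calibrator of Hore, Wang and Ramdas is $h^{\rm OG}_1=1$ and $h^{\rm OG}_{t+1}=\hat f_t$.

**Fractional Grenander calibrator.** Call $\mathcal T_m=\{2^m,\ldots,2^{m+1}-1\}$ epoch $m$. Let $\hat f^{(m)}$ be the same estimator computed from epoch $m-1$ alone. The calibrator $h^{\rm FG}$ is defined by its wealth
$$M_n(h^{\rm FG})=\sum_{m\ge1}\frac1{m(m+1)}\int_0^1\prod_{t\in\mathcal T_m,\ t\le n}\bigl(1-\lambda+\lambda\hat f^{(m)}(P_t)\bigr)\,d\lambda,$$
where empty products equal one. It requires one Grenander fit per epoch and does not depend on $\alpha$. Any fixed range, such as $[a,b]=[1/2,3/2]$, may be used.

### 2.1 A cutoff for the OG calibrator

**Theorem 2.1.** *Under iid uniform p-values, $\log M_n(h^{\rm OG})/\log^2n\to-1/4$ in probability.*

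*Moreover, fix $\alpha\in(0,1)$ and put $p_\alpha=\mathbb P_U(\tau_\alpha(h^{\rm OG})<\infty)\le\alpha$. Along any sequence of densities $q\in\mathcal D_{a,b}$ with $0<K=\int q\log q\to0$,*
$$\mathbb P_q\Bigl(\tau_\alpha(h^{\rm OG})\le\gamma\,\frac{\log^2(1/K)}{4K}\Bigr)\longrightarrow\begin{cases}p_\alpha,&0<\gamma<1,\\ 1,&\gamma>1.\end{cases}$$

On $\mathcal D_{a,b}$ we have $K\asymp H$, so the cutoff has order $N\log^2N$. Before the cutoff, the test has asymptotically no more power than its size. The reason is that OG loses $\frac14\log^2N$ of log-wealth while the data still look uniform, and then recovers it at rate $K$.

### 2.2 Bounding the detection time of the FG calibrator

**Theorem 2.2.** *Let $Q$ have any density $q\in\mathcal D$ with $H>0$, and let $\alpha\in(0,1)$. With $L=\log(8/H)$ and $\ell=\log(eL/\alpha)$,*
$$\mathbb E_Q\,\tau_\alpha(h^{\rm FG})\le\frac CH\bigl(\ell+\sqrt{L\ell}\bigr).$$

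The density need not belong to $\mathcal D_{a,b}$. In particular, the theorem covers one-sided Gaussian p-values, whose density is unbounded. The next result gives the converse, even for tests that are only required to be valid under $U$.

**Theorem 2.3.** *There is $k_0=k_0(a,b)$ with the following property. Let $\tau$ be a stopping time with $\mathbb P_U(\tau<\infty)\le\alpha\le1/4$, and put*
$$T_k=\sup\{\operatorname{med}_q\tau:\ q\in\mathcal D_{a,b},\ H(q)\ge2^{-k}\}.$$
*Then there are numbers $\ell_k\in(0,\infty]$ such that*
$$\sum_{k\ge k_0}e^{-\ell_k}\le\alpha,\qquad T_k\ge c\,2^k\bigl(\ell_k+\sqrt{k\ell_k}\bigr)\quad\text{for all }k\ge k_0.$$

At most $\sqrt r$ terms of this sum can exceed $\alpha/\sqrt r$. Hence Theorem 2.2 is sharp at almost all dyadic scales:

**Corollary 2.4.** *For every $r$, all but at most $\sqrt r$ of the integers $k\in[k_0,r]$ satisfy $T_k\ge c\,2^k(\ell+\sqrt{k\ell})$ with $\ell=\log(\sqrt k/\alpha)$.*

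### 2.3 Proof of the detection time bound (Theorem 2.2)

**Step 1: a noisy estimate is still a profitable direction.** Define
$$A=\int(\hat f_n-1)\,dQ,\qquad S=\int(\hat f_n-1)^2\,dQ. \tag{2.1}$$

**Lemma 2.5.** *If $q\in\mathcal D$ and $nH\ge C$, then with probability at least $0.95$,*
$$A\ge cH\qquad\text{and}\qquad S\le C\bigl(A+\log(en)/n\bigr).$$

The lemma is proved in Appendix A.2. Its first inequality holds even when $H$ is far below the noise level $\log n/n$. A stake $\lambda$ earns in proportion to $\lambda A$ and pays for the noise in proportion to $\lambda^2S$.

**Step 2: the wealth gained in one epoch.** Fix $m$, and put $n=2^{m-1}$, $x=nH$ and $\psi=x^2/(x+m)$. Suppose that
$$\psi\ge C_2\log(em/\alpha) \tag{2.2}$$
for a sufficiently large constant $C_2$. In particular, $x\ge C_2$.

Condition on an outcome of epoch $m-1$ for which the conclusions of Lemma 2.5 hold. Write $\theta=\hat f^{(m)}-1$ and $y=nA$. Then $y\ge cx\ge1$ and $nS\le C(y+m)$. Epoch $m$ contains $2n$ observations. For a suitable constant $C_1\ge1$, with conditional probability at least $0.95$,
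$$\sum_{t\in\mathcal T_m}\theta(P_t)\ge y,\qquad\sum_{t\in\mathcal T_m}\theta(P_t)^2\le C_1(y+m).$$
Indeed, by Chebyshev's inequality the first bound fails with probability at most $2nS/y^2\le C/\psi$. The second follows from Markov's inequality.

Let $\lambda_0=y/(2C_1(y+m))$, which lies in $[1/(4C_1m),1/2]$. Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, every $\lambda\in[\lambda_0/2,\lambda_0]$ satisfies
$$\sum_{t\in\mathcal T_m}\log(1+\lambda\theta(P_t))\ge\lambda y/2\ge c\psi.$$
At the end of the epoch the wealth is therefore at least $c\,m^{-3}e^{c\psi}\ge1/\alpha$. So under (2.2), an event of probability at least $0.9$, depending only on epochs $m-1$ and $m$, forces $\tau_\alpha<2^{m+1}$.

**Step 3: the epochs that satisfy (2.2).** Put $x_0=\ell+\sqrt{L\ell}$, and suppose $x=rx_0$ with $r\ge1$. Then
$$m=1+\log_2(rx_0/H)\le C(L+\ell)\log(er),\qquad\log(em/\alpha)\le C\ell\log(er).$$
Using $x_0\ge\ell$ and $x_0^2\ge\ell(L+\ell)$, we get
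$$(x+m)\log(em/\alpha)\le Cx^2\log(er)/r.$$
Thus (2.2) holds whenever $r$ exceeds a constant. It therefore holds for all $m\ge m_0$, where $2^{m_0}\le Cx_0/H$.

**Step 4: the expectation.** The events of Step 2 for $m=m_0,m_0+2,\ldots$ are independent. Hence
$$\mathbb E_Q\tau_\alpha\le\sum_{i\ge0}2^{m_0+2i+1}10^{-i}\le Cx_0/H.\qquad\blacksquare$$

## 3 Detecting arbitrary alternatives

Discrete p-values have no density, and other p-values may be conservative at some thresholds while carrying evidence at others. We now drop all assumptions on $Q$.

### 3.1 A scan calibrator

Write $\omega(u)=u/(1-u)$ and $I_j=\{u:2^j\le\omega(u)\le2^{j+1}\}$. Consider a batch of $n$ p-values, with $n$ large and empirical distribution function $F_n$. Put
$$L=\log n,\qquad z^2=\tfrac1{10}\log L,\qquad J=\lfloor\log_2(n/\sqrt L)\rfloor.$$
For $-J\le j<J$, define
$$Z_j=\sup_{u\in I_j}\frac{\sqrt n\,(F_n(u)-u)}{\sqrt{u(1-u)}}.$$
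Let $E_n$ be the set of batches for which
$$\max_jZ_j\ge10z\qquad\text{or}\qquad\#\{j:Z_j\ge z\}\ge t_n:=z^3e^{-z^2/2}L.$$
Counting moderate exceedances is an idea from higher criticism (Donoho and Jin, 2004). Here it is applied across scales.

For $n=2^m$, let $E^{(m)}$ be the event that the six consecutive batches of length $n$ after time $8n$ all lie in $E_n$. We use the usual martingale of a fixed-sample test (see Koning and van Meer, 2026):
$$M^{(m)}_t=\mathbb P_U(E^{(m)}\mid P_1,\ldots,P_t)\big/\mathbb P_U(E^{(m)}).$$
The numerator is defined by integrating out the later coordinates. Lowering a p-value preserves $E^{(m)}$, so $M^{(m)}_t$ is non-increasing in $P_t$. It also integrates over $P_t$ to $M^{(m)}_{t-1}$. It is therefore the wealth of an adaptive calibrator.

Set $M^{(m)}\equiv1$ for $m$ below a large absolute constant, and define
$$M_t(h^{\rm scan})=\sum_{m\ge1}\frac{M_t^{(m)}}{m(m+1)}.$$

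### 3.2 The optimal detection time

For large $N$, let
$$\Gamma(N)=\frac{\log N\,(\log\log\log N)^2}{\log\log N}.$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for every $\alpha\le1/4$ and $0<\varepsilon\le\varepsilon_0(\alpha)$.*

*(i) If $H(Q)\ge\varepsilon$, then $\mathbb E_Q\tau_\alpha(h^{\rm scan})\le C\,\Gamma(1/\varepsilon)/\varepsilon$.*

*(ii) For every level-$\alpha$ test $\tau$, some finitely supported $Q$ with $H(Q)\ge\varepsilon$ has $\operatorname{med}_Q\tau\ge c\,\Gamma(1/\varepsilon)/\varepsilon$.*

For the lower bound, we place small violations of $Q(u)\le u$ at random locations in order $\log n$ scales. Other scales contain decoys, which are larger bumps that stay below the diagonal. Weak evidence for a bump leaves its location uncertain, and strong evidence points to a decoy. With high probability the Bayesian forecast of the next p-value then remains super-uniform, so a member of $H_0$ can imitate the alternative.

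Applying the upper bounds at level $\alpha/3$, and using the log-optimality theorem of Hore, Wang and Ramdas for OG, gives one procedure with all the guarantees.

**Corollary 3.2.** *The calibrator with wealth $M_n=\frac13\bigl(M_n(h^{\rm OG})+M_n(h^{\rm FG})+M_n(h^{\rm scan})\bigr)$ satisfies the bounds of Theorems 2.2 and 3.1(i), with new constants. For $q\in\mathcal D_{a,b}$, it also satisfies $\liminf_n n^{-1}\log M_n\ge\int q\log q$ almost surely.*

## 4 Discussion

Calibrators with the same long-run growth rate can have detection times of different orders. For weak signals, the Grenander estimate provides a good direction to bet on well before it is accurate enough to be used at full stake.

We have found the leading constant only for OG. The scan calibrator is designed to establish a rate and is unlikely to be useful at practical sample sizes. Theorem 3.1(ii) uses the dependent laws in $H_0$, under which every adaptive calibrator is valid. We do not know the optimal order for arbitrary alternatives if validity is required only for iid super-uniform p-values.

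## References

Acharya, J., A. Jafarpour, A. Orlitsky and A. T. Suresh (2013). A competitive test for uniformity of monotone distributions. *AISTATS*, PMLR 31, 57–65.

Agrawal, S., A. Ram and A. Ramdas (2026). On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.

Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* 12.

Cover, T. M. (1991). Universal portfolios. *Math. Finance* 1.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.

Groeneboom, P. and R. Pyke (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11.

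Hore, R., R. Wang and A. Ramdas (2026). Online monotone density estimation and log-optimal calibration. arXiv:2602.08927.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

Koning, N. W. and S. van Meer (2026). Anytime validity is free: inducing sequential tests.

Larsson, M., A. Ramdas and J. Ruf (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.* 53.

Patilea, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* 29.

Su, W., R. Wang and Z. Zhao (2026). Online LLM watermark detection via e-processes. arXiv:2602.14286.

Vovk, V. and R. Wang (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.

Wei, Y., M. J. Wainwright and A. Guntuboyina (2019). The geometry of hypothesis testing over convex cones. *Ann. Statist.* 47.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

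## A Proofs

We realize $P_t=Q^{-1}(U_t)$ with iid uniform $U_t$, whose empirical distribution function is $V_n$. Thus $F_n=V_n\circ Q$. We write $\Delta(u)=Q(u)-u$.

Each nonempty set $\{q^*\ge y\}$ is an interval $(0,u]$ ending at a point where $Q=Q^*$. Hence $q^*$ has the same law under $Q$ and under $Q^*$. For bounded or nonnegative Borel $\phi$,
$$\int\phi(q^*)\,dQ=\int_0^1\phi(q^*)\,q^*. \tag{A.1}$$

### A.1 Proof of Proposition 1.1

By (A.1), $\int(q^*)^{-1/2}dQ=\int\sqrt{q^*}=1-H/2$. Markov's inequality gives $\mathbb P_Q(M_n(q^*)<1/\alpha)\le\alpha^{-1/2}e^{-nH/2}$, which proves the upper bound.

For the lower bound, let $dR=dQ/q^*$, as in Larsson, Ramdas and Ruf (2025). Suppose $q^*(u)=y>0$, and let $u_1$ be the length of $\{q^*>y\}$. By (A.1),
$$R(0,u]=u_1+\frac{Q(u)-Q^*(u_1)}y\le u_1+\frac{Q^*(u)-Q^*(u_1)}y=u.$$
If $q^*(u)=0$, then $R(0,u]$ is the length of $\{q^*>0\}$, which is again at most $u$.

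Placing the missing mass at $1$ makes $R$ a super-uniform probability law. Its Hellinger affinity with $Q$ is at least $1-H/2$. At $n=\operatorname{med}_Q\tau$ we get
$$1/4\le\mathrm{TV}(Q^n,R^n)\le\sqrt{1-(1-H/2)^{2n}}\le\sqrt{nH}.\qquad\blacksquare$$

### A.2 Proofs of results from Section 2

#### A.2.1 Proof of Lemma 2.5

Take $w$ from Lemma B.1. By Chebyshev's inequality, $\int w\,dF_n\ge H/4$ except with probability $16/(nH)$. By Lemma B.2, with probability at least $0.98$ we have $Y_n\le C/n$ and $W_n\le C\log(en)/n$. When $nH$ is large enough, parts (i) and (iii) of Lemma B.3 give both conclusions. $\blacksquare$

#### A.2.2 Proof of Theorem 2.1

Let $\tilde f_t$ be the left derivative of the least concave majorant of $F_t$ on $[0,1]$. We use the theorem of Groeneboom and Pyke (1983): for uniform data,
$$\frac{t\int(\tilde f_t-1)^2-\log t}{\sqrt{3\log t}}\ \Longrightarrow\ N(0,1). \tag{A.2}$$

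**Step 1: uniform data.** Put $\rho(x)=x-1-\log x$ and $k_t=-\int\log\hat f_t=\int\rho(\hat f_t)$. Here $A=0$, so Lemma B.3(i) gives
$$k_t+\int(\log\hat f_t)^2\le CW_t.$$
By Lemma B.2, the variables $tk_t/\log t$, $t\ge2$, are bounded in $L^2$.

Fix a small $\eta>0$ and let $B=\{|\tilde f_t-1|>\eta\}$. If $u$ is the length of $\{\tilde f_t>1+\eta\}$, then in the notation of Lemma B.2,
$$\eta u\le D_t(u)\le\eta u/2+Y_t(\eta/2).$$
The same argument at the right endpoint shows that $B$ has length $O_p(1/t)$. Also $\sup\tilde f_t=\sup_vV_t(v)/v=O_p(1)$, since $V_t(v)/v$ is a nonnegative reverse martingale with mean one. Thus $B$ contributes $O_p(1/t)$ to both $k_t$ and $\int(\tilde f_t-1)^2$.

Outside $B$, Lemma B.3(ii) gives $\hat f_t-\tilde f_t=O_p(1/t)$ uniformly. Therefore
$$k_t=\bigl(\tfrac12+O(\eta)\bigr)\int(\tilde f_t-1)^2+O_p(1/t).$$
As $\eta$ is arbitrary, (A.2) gives $tk_t/\log t\to1/2$ in probability, and hence in $L^1$. Summing yields $\sum_{t<n}k_t=(\frac14+o_p(1))\log^2n$.

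Finally, $\log M_n+\sum_{t<n}k_t$ is a martingale with variance at most $C\sum_{t<n}\mathbb EW_t=O(\log^2n)$. This proves the first assertion.

**Step 2: before the cutoff.** Put
$$L=\log(1/K),\qquad n_0=\lfloor1/(KL)\rfloor,\qquad n_1=\lfloor\gamma L^2/(4K)\rfloor.$$
Pinsker's inequality gives $\mathrm{TV}(Q^{n_0},U^{n_0})\to0$. So under $Q$,
$$\mathbb P(\tau_\alpha\le n_0)\to p_\alpha,\qquad\log M_{n_0}=-L^2/4+o_p(L^2).$$
For $n\ge n_0$, write
$$\log M_n=\log M_{n_0}+\sum_{n_0<t\le n}\log q(P_t)+R_n.$$
On $\mathcal D_{a,b}$ we have $\int q\log^2q\le CK$. By Kolmogorov's inequality, the middle sum equals $(n-n_0)K+O_p(L)$ uniformly over $n_0\le n\le n_1$. The process $e^{R_n}$ is a nonnegative $Q$-martingale starting at one, so $\sup_nR_n=O_p(1)$. Consequently
$$\max_{n_0\le n\le n_1}\log M_n\le(\gamma-1)L^2/4+o_p(L^2).$$
This settles the case $\gamma<1$.

**Step 3: after the cutoff.** It remains to show that $R_{n_1}=o_p(L^2)$. Cauchy–Schwarz gives $A=\int(\hat f_t-1)(q-1)\le C\sqrt{SK}$. Lemma B.3(i) then gives $S\le C(K+W_t)$.

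Since $\hat f_t$ has at least the likelihood of $q$,
$$\mathrm{KL}(q\|\hat f_t)\le\int(\log\hat f_t-\log q)\,d(F_t-Q).$$
The term involving $\log q$ has mean zero. Applying Lemma B.2 to $\log\hat f_t$ yields
$$\mathbb E\,\mathrm{KL}(q\|\hat f_t)\le C\,\mathbb E\bigl(\sqrt{W_tS}+W_t\bigr)\le C\Bigl(\sqrt{\frac{K\log t}t}+\frac{\log t}t\Bigr).$$
Summing over $n_0\le t<n_1$ gives $-\mathbb ER_{n_1}=O(L^{3/2})$. Also $\mathbb E(R_{n_1})_+\le\mathbb Ee^{R_{n_1}}=1$, so $\mathbb E|R_{n_1}|=O(L^{3/2})$. Thus $\log M_{n_1}=(\gamma-1)L^2/4+o_p(L^2)$, which settles the case $\gamma>1$. $\blacksquare$

#### A.2.3 Proof of Theorem 2.3

**Step 1: a prior at each scale.** We use the standard second-moment method with a sparse prior. Let $\varepsilon=2^{-k}$ and $x\ge1$. We claim that for $k\ge k_0$ there is a prior on $\{q\in\mathcal D_{a,b}:H(q)\ge\varepsilon\}$ whose mixture likelihood ratio $\Lambda_t$ satisfies
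$$\mathbb E_U\Lambda_t^2\le\exp\bigl(C_0t\varepsilon\min(1,x/k)\bigr)\qquad\text{for all }t\le x/\varepsilon. \tag{A.3}$$

Let $J=\lfloor k/4\rfloor$ and $\varphi_j(u)=2^j(\mathbf 1\{u\le4^{-j}\}-4^{-j})$ for $1\le j\le J$. Then $0\le\int\varphi_i\varphi_j\le2^{-|i-j|}$ and $\int\varphi_j^2\ge3/4$. For a set $I$ of $s$ indices, put
$$q_I=1+\sqrt{8\varepsilon/s}\,\sum_{j\in I}\varphi_j.$$
We have $\|q_I-1\|_\infty\le6\cdot2^{-k/4}$. For $k\ge k_0$ it follows that $q_I\in\mathcal D_{a,b}$ and $H(q_I)\ge\frac16\int(q_I-1)^2\ge\varepsilon$.

If $\lceil24x\rceil>J$, take $I=\{1\}$. Then $x/k>1/100$ and $\mathbb E_U\Lambda_t^2\le e^{8t\varepsilon}$, so (A.3) holds.

Otherwise, let $s=\lceil24x\rceil$. Form $s$ disjoint groups of $B=\lfloor J/s\rfloor$ indices, and let $I$ contain an independent uniform element of each group. Let $I'$ be an independent copy of $I$, and put
$$r(j)=\sum_{i\in I}2^{-|i-j|}\le3,\qquad\beta=8t\varepsilon/s\le1/3.$$
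We have $e^{\beta r(j)}\le1+2\beta r(j)$ and $\sum_jr(j)\le3s$. Averaging over $I'$ one group at a time gives
$$\mathbb E_U\Lambda_t^2=\mathbb E\Bigl(\int q_Iq_{I'}\Bigr)^t\le\mathbb E\prod_{j\in I'}e^{\beta r(j)}\le e^{6\beta s/B}=e^{48t\varepsilon/B}.$$
Since $B\ge ck/x$ and $x\le k$, this proves (A.3).

**Step 2: each scale uses part of the error budget.** If $T_k=\infty$, set $\ell_k=\infty$ and omit $k$ below. Otherwise put
$$x_k=\max(1,2^{-k}T_k),\qquad\psi_k=x_k\min(1,x_k/k),\qquad s_k=c_02^kx_k/\psi_k,$$
where $e^{C_0c_0}=17/16$. Use the prior of Step 1 with $x=x_k$.

For $t\le\min(s_k,T_k)$, the mixture is within total variation distance $1/8$ of $U^t$. It therefore gives $\{\tau\le t\}$ probability at most $3/8$. It gives $\{\tau\le T_k\}$ probability at least $1/2$. Hence $s_k<T_k$, and so $\psi_k>c_0$. In particular $x_k^2>c_0k>1$ after increasing $k_0$, which shows that $T_k=2^kx_k$.

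The mixture gives $\{s_k<\tau\le T_k\}$ probability at least $1/8$. By Cauchy–Schwarz and (A.3),
$$\mathbb P_U(s_k<\tau\le T_k)\ge e^{-C_0\psi_k}/64. \tag{A.4}$$

**Step 3: summing over scales.** Let $z_k=2^k\sqrt k$. Since $x_k=\max(\psi_k,\sqrt{k\psi_k})$ and $\psi_k>c_0$, we have $T_k\le C\psi_kz_k$ and $s_k\ge z_k/(C\psi_k)$. As $z_{k+1}\ge2z_k$, every $t$ satisfies
$$\sum_{k:\,s_k<t\le T_k}\frac1{\psi_k}\le C\sum_k\min\Bigl(\frac t{z_k},\frac{z_k}t\Bigr)\le C.$$
Multiply by $\mathbb P_U(\tau=t)$, sum over $t$, and use (A.4). This gives $\sum_ke^{-C_0\psi_k}/\psi_k\le C\alpha$. Because $\psi_k>c_0$, a large enough constant $C_1$ yields $\sum_ke^{-C_1\psi_k}\le\alpha$. Take $\ell_k=C_1\psi_k$, and recall that $T_k=2^k\max(\psi_k,\sqrt{k\psi_k})$. $\blacksquare$

### A.3 Proofs of results from Section 3

#### A.3.1 Proof of Theorem 3.1(i)

We use the notation of Section 3.1 and take $n=2^m$ large. On every scanned interval, $nu(1-u)\ge\sqrt L/4$. Also $J\asymp L$.

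**Step 1: the size of $E_n$.** Let $T=\#\{j:Z_j\ge z\}$. Under $U$, Lemma B.4 gives $\mathbb ET\le Cz^2e^{-z^2/2}L\le t_n/2$ and $\operatorname{Var}T\le C\,\mathbb ET$. A union bound for the maximum and Chebyshev's inequality for $T$ give
$$\mathbb P_U(E_n)\le Cz^2L^{-4}+C/t_n\le m^{-1/2}.$$
On $E^{(m)}$, the wealth at time $14n$ is therefore at least $m^3/(m(m+1))\ge m/2$.

**Step 2: dividing the signal among scales.** Put $d_j=\sup_{u\in I_j}\Delta(u)_+/\sqrt{u(1-u)}$. We claim that
$$H\le C\Bigl(\sum_{-J\le j<J}d_j^2+2^{-J}\Bigr). \tag{A.5}$$
Write $I_j=[b_j,b_{j+1}]$. Its length and the values of $u(1-u)$ on it are of order $2^{-|j|}$.

Take $w$ from Lemma B.1, and let $u_y$ be the length of $\{w\ge y\}$. Then
$$H/2\le\int w\,dQ=\int\Delta(u_y)\,dy,$$
where $y$ ranges over an interval of length at most one. The values of $y$ with $u_y\in[b_j,b_{j+1})$ form an interval of length $w(b_j)-w(b_{j+1})$. For $u<b_{-J}$, we have $\Delta(u)\le Q(b_{-J})\le d_{-J}^2+2^{1-J}$. For $u\ge b_J$, we have $\Delta(u)\le2^{-J}$. Hence
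$$H/2\le C\sum_jd_j2^{-|j|/2}\bigl(|w(b_j)|+|w(b_{j+1})|\bigr)+d_{-J}^2+2^{1-J}.$$
By monotonicity, $|w|\ge|w(b_j)|$ throughout $I_{j-1}$ or throughout $I_j$. Thus $\sum_j2^{-|j|}w(b_j)^2\le C\int w^2\le CH$. Cauchy–Schwarz now gives (A.5).

**Step 3: the power of $E_n$.** Let $\mu=10(\log z)/z$, so that $L\mu^2\asymp\Gamma(n)$. Suppose that $nH\ge C\Gamma(n)$ with $C$ large. Since $n2^{-J}\le2\sqrt L$, (A.5) gives $\sum_jnd_j^2\ge4J\mu^2$. We show that $\mathbb P_Q(E_n)\to1$ uniformly over such $Q$. Write $\sigma(u)=\sqrt{u(1-u)/n}$.

Suppose first that $\sqrt n\,d_j>20z$ for some $j$. Choose $u\in I_j$ with $Q(u)\ge v:=u+20z\sigma(u)$. Then $F_n(u)\ge V_n(v)$ and $\sigma(v)\sim\sigma(u)$. Chebyshev's inequality gives $Z_j\ge10z$ with probability $1-O(z^{-2})$.

Otherwise, at least $2J\mu^2/(400z^2)\ge cL/z^4$ indices satisfy $\sqrt n\,d_j>\mu$. For each of them, choose $u_j\in I_j$ with $Q(u_j)\ge v_j:=u_j+\mu\sigma(u_j)$. Summing over these indices,
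$$T\ge T':=\sum_j\mathbf 1\{V_n(v_j)-v_j\ge(z-\mu)\sigma(u_j)\}.$$
We have $\sigma(v_j)/\sigma(u_j)=1+O(L^{-1/4})$. By the Berry–Esseen theorem, each indicator has mean at least
$$1-\Phi(z-\mu)-CL^{-1/4}\ge cz^9e^{-z^2/2}.$$
Here we used $e^{z\mu}=z^{10}$ and $e^{-z^2/2}=L^{-1/20}$. Thus $\mathbb ET'\ge cz^2t_n\ge2t_n$. Since $2^j\le\omega(v_j)\le2^{j+2}$, Lemma B.4 gives $\operatorname{Var}T'\le C\,\mathbb ET'$. So $T'\ge t_n$ with probability tending to one.

**Step 4: the expectation.** The function $\Gamma(n)/n$ is eventually decreasing, and $\Gamma(n)\sim\Gamma(1/\varepsilon)$ when $n\asymp\Gamma(1/\varepsilon)/\varepsilon$. For $\varepsilon\le\varepsilon_0(\alpha)$, there is therefore $m_0\ge2/\alpha$ with $2^{m_0}\le C\Gamma(1/\varepsilon)/\varepsilon$ such that $\mathbb P_Q(E^{(m)})\ge3/4$ for all $m\ge m_0$.

These events use disjoint observations, and by Step 1 each forces $\tau_\alpha\le14\cdot2^m$. Hence $\mathbb E_Q\tau_\alpha\le28\cdot2^{m_0}$. $\blacksquare$

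#### A.3.2 Proof of Theorem 3.1(ii)

For large $n$, put
$$L=\log n,\qquad J=\lfloor\tfrac12\log_2n\rfloor,\qquad k=\lfloor(\log L)^{1/4}\rfloor,\qquad\mu^2=\frac{\log^2k}{2000\log L}.$$
For $1\le j\le J$, let $n_j=2^{-j}n\ge\sqrt n$ and $h_j=\mu/\sqrt{n_j}$. Note that $k\mu\to0$ and $J\mu^2\asymp\Gamma(n)$.

**Step 1: the prior.** Let $v_r=\frac13+\frac r{6k}$ for $0\le r\le2k$. Start from the law with mass $1/3$ at each of $v_0$ and $1$, and mass $1/(6k)$ at each other $v_r$. Obtain $G[x,i,y]$ by moving mass $x$ from $v_0$ to $1$, and mass $y$ from $v_{2i}$ to $v_{2i-1}$. Its distribution function satisfies
$$G[x,i,y](v_r)-v_r=-x+y\,\mathbf 1\{r=2i-1\}. \tag{A.6}$$

For each $j$, put $h=h_j$ and $s=12kh$. Draw $G_j$ independently from the following types, where $1\le i\le k$.

| Type | Law | Prior probability |
|---|---|---|
| flat | $G[h,1,0]$ | $1/3$ |
| spike $i$ | $G[h,i,2h]$ | $1/(3k)$ |
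| decoy $i$ | $G[5h,i,4h/(1+s^2)]$ | $1/(3k)$ |

For large $n$, all of these are probability laws with the same support. Let $Q$ give mass $2^{-j}$ to the block $(2^{-j},2^{1-j}]$, distributed as the image of $G_j$ under $u\mapsto2^{-j}(1+u)$. Place the remaining mass $2^{-J}$ at the point $2^{-J}$.

**Step 2: the signal.** Let $\mathcal J$ be the set of blocks with a spike. With prior probability tending to one, $|\mathcal J|\ge J/4$. Each such block contains a point $u_j$ with $\Delta(u_j)=2^{-j}h_j$.

Put $g=\sum_{j\in\mathcal J}h_j\mathbf 1_{(0,u_j]}$ and $y=|\mathcal J|\mu^2/n$. Then $0\le g\le1$ and
$$\int g^2\le\frac{2\mu^2}n\sum_{i,j\in\mathcal J}2^{-|i-j|/2}\le12y.$$
Since $Q^*\ge Q$,
$$y\le\int g(q^*-1)=\int g(\sqrt{q^*}-1)^2+2\int g(\sqrt{q^*}-1)\le H+7\sqrt{yH}.$$
Thus $H\ge y/64$. With prior probability tending to one, $H(Q)\ge c\,\Gamma(n)/n$.

**Step 3: the forecasts remain super-uniform.** Under the mixture, the conditional law of the next observation is the posterior mean of $Q$. The likelihood factorizes over blocks. This law is super-uniform if, in each block, the posterior mean of $G_j(v_r)-v_r$ is nonpositive for every $r$. By (A.6), only the points $v_{2i-1}$ need checking.

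Fix a block and a time. Let $N_r$ and $N_*$ count the observations so far at the images of $v_r$ and $1$. Relative to the flat type, spike $i$ has likelihood
$$\xi_i=(1+s)^{N_{2i-1}}(1-s)^{N_{2i}}.$$
Because $1\pm2s/(1+s^2)=(1\pm s)^2/(1+s^2)$, decoy $i$ has likelihood $\xi_i^2R_i$, where
$$R_i=R\,(1+s^2)^{-N_{2i-1}-N_{2i}},\qquad R=\Bigl(\frac{1-15h}{1-3h}\Bigr)^{N_0}\Bigl(\frac{1+15h}{1+3h}\Bigr)^{N_*}.$$
At $v_{2i-1}$, the quantity (A.6) equals $h$ for spike $i$ and is at most $-h$ for every other type. Its posterior mean is therefore at most a positive multiple of
$$-k+\xi_i-R_i\xi_i^2.$$
This is nonpositive, whatever the value of $\xi_i$, as soon as $R_i\ge1/(4k)$.

Now condition on $Q$. By time $n$ the block receives at most $2n_j$ observations, except with probability $1/n_j\le n^{-1/2}$. On that event, at all times up to $n$,
$$R_i\ge Re^{-288k^2\mu^2}\ge R/4.$$
Along the observations in the block, $\log R$ is a random walk. Its steps are at most $13h$ in absolute value, and their mean is at least
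$$\frac13\log\frac{1-225h^2}{1-9h^2}\ge-Ch^2.$$
By Hoeffding's maximal inequality, the probability that it falls below $-\log k$ within $2n_j$ steps is at most
$$\exp\Bigl(-\frac{(\log k-2C\mu^2)^2}{676\mu^2}\Bigr)\le L^{-2}.$$
A union bound over the $J\le L$ blocks shows that the first $n$ conditional laws are all super-uniform with mixture probability $1-o(1)$.

**Step 4: a null law that imitates the mixture.** For $t\le n$, draw $P_t$ from the mixture's conditional law whenever that law is defined and super-uniform. In all other cases, draw it from $U$. The resulting joint law belongs to $H_0$. It agrees with the mixture on every path of length $n$ along which all the conditional laws are super-uniform.

The mixture therefore gives $\{\tau\le n\}$ probability at most $\alpha+o(1)$, uniformly over level-$\alpha$ tests. By Step 2, some $Q$ with $H(Q)\ge c\Gamma(n)/n$ has $\mathbb P_Q(\tau\le n)<1/2$. Taking $n=\lfloor c'\Gamma(1/\varepsilon)/\varepsilon\rfloor$ with $c'$ small completes the proof. $\blacksquare$

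## B Supporting lemmas

**Lemma B.1 (A bounded direction).** *For every $Q$ there is a left-continuous, non-increasing function $w$ with oscillation at most one such that $q^*-w$ is non-increasing and*
$$\int w=0,\qquad\int w\,dQ\ge H/2,\qquad\int w^2\le H,\qquad\int w^2\,dQ\le H.$$

*Proof.* Let $\phi(x)=(x-1)/(2(x+1))$ and $w=\phi(q^*)-\int\phi(q^*)$. The shape properties follow from $|\phi|\le1/2$ and $0\le\phi'\le1$.

The number $d=\int(q^*-1)^2/(q^*+1)$ lies in $[H,2H]$. By (A.1), $\int w\,dQ=\int\phi(q^*)(q^*-1)=d/2$. Also $\int w^2\le\int\phi(q^*)^2\le d/4$, and $\int w^2dQ\le2\int\phi(q^*)^2(q^*+1)=d/2$. $\blacksquare$

**Lemma B.2 (The uniform concave majorant).** *Let $D_n$ be the least concave majorant of $v\mapsto V_n(v)-v$ on $[0,1]$.*

*(i) There is $W_n\ge0$ with $\|W_n\|_2\le C\log(en)/n$ such that, simultaneously for all bounded non-increasing $g$,*
$$\int g\,d(F_n-Q)\le\Bigl(W_n\int g^2\,dQ\Bigr)^{1/2}+\|g\|_\infty W_n.$$

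*(ii) For $\eta\in(0,1)$, the variable $Y_n(\eta)=\sup_v\{D_n(v)-\eta\min(v,1-v)\}\ge0$ has mean at most $C/(\eta^3n)$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Fix $u\in[1/n,1-1/n]$ and put
$$S_1=\sup_{v\le u}\frac{|V_n(v)-v|}{1-v},\qquad S_2=\sup_{v\ge u}\frac{|V_n(v)-v|}v.$$
The affine function $S_1(1-v)+S_2v$ majorizes $V_n(v)-v$, and hence $D_n$. The process $(V_n(v)-v)/(1-v)$ is a martingale, and $(V_n(v)-v)/v$ is a reverse martingale. Doob's inequality gives
$$\|D_n(u)\|_4\le\tfrac83\|V_n(u)-u\|_4\le C\sqrt{u(1-u)/n}. \tag{B.1}$$

For (i), replacing $g$ by $g\circ Q^{-1}$ reduces the claim to $Q=U$. Integrating over the level sets of $g$ gives $\int g\,d(V_n-U)\le\int gD_n'$. Since $D_n'\ge-1$, we have $|D_n'|\le D_n'+2$. The integral of $|D_n'|$ outside $[1/n,1-1/n]$ is thus at most $D_n(1/n)+4/n$. By Cauchy–Schwarz, we may take
$$W_n=\int_{1/n}^{1-1/n}(D_n')^2+D_n(1/n)+4/n.$$
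Concavity gives $|D_n'(u)|\le D_n(u)/\min(u,1-u)$. The norm bound now follows from (B.1) and Minkowski's inequality.

For (ii), suppose $u\le\min(v,1-v)\le2u$. Concavity gives $D_n(v)\le2\bar D$, where $\bar D=\max(D_n(u),D_n(1-u))$. So
$$D_n(v)-\eta\min(v,1-v)\le(2\bar D-\eta u)_+\le16\bar D^4/(\eta u)^3.$$
By (B.1), the right side has mean at most $C/(\eta^3n^2u)$. Sum over $u=1/n,2/n,4/n,\ldots$ up to $1/2$. For the remaining $v$, with $\min(v,1-v)\le1/n$, use $D_n(v)\le D_n(1/n)+1/n$. $\blacksquare$

**Lemma B.3 (The constrained Grenander estimator).** *Let $Q$ have a density $q\in\mathcal D$, and define $A,S$ by (2.1). Put $\eta=\frac12\min(1-a,b-1)$ and $Y_n=Y_n(\eta)$. Then $A\ge0$ and the following hold.*

*(i) $S\le C(A+W_n)$.*

*(ii) There is $0\le\delta\le C(A+Y_n)$ such that, if $\delta<1$, then $\hat f_n=\min(b,\max(a,\tilde f_n/\nu))$ almost everywhere for some $\nu$ with $|\nu-1|\le\delta$.*

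*(iii) The function $w$ of Lemma B.1 satisfies $\int w\,dF_n\le C(A+Y_n)$.*

*Proof.* Write $f=\hat f_n$, $G(u)=\int_0^uf$ and $\{f\ge y\}=(0,u_y]$. Since $Q$ is concave, $\Delta\ge0$. Hence
$$A=\int_a^b\Delta(u_y)\,dy\ge0. \tag{B.2}$$

**Part (i).** Differentiating the log-likelihood from $f$ towards the constant $1$ gives $\int g\,dF_n\ge0$ for $g=1-1/f$. This function is non-increasing and satisfies
$$g\le(f-1)-(f-1)^2/b,\qquad|g|\le|f-1|/a,\qquad|g|\le1/a.$$
Lemma B.2 yields $0\le A-S/b+(\sqrt{W_nS}+W_n)/a$, which implies (i).

**Part (ii).** Let $\mathcal C$ be the convex set of left-continuous, non-increasing functions with values in $[a,b]$. The maximal value of $\int\log g\,dF_n$ over $g\in\mathcal C$ with $\int g=r$ is concave in $r\in[a,b]$. Let $\nu$ be a supergradient at $r=1$. Then $f$ maximizes $\int\log g\,dF_n-\nu\int g$ over $\mathcal C$. Differentiating shows that $f$ also maximizes the linear functional $\int g\,d\Psi$ over $\mathcal C$, where
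$$\Psi(u)=\int_{(0,u]}\frac{dF_n}f-\nu u.$$
Now $\int f\,d\Psi=a\Psi(1)+\int_a^b\Psi(u_y)\,dy$. Comparison with $g=a+(b-a)\mathbf 1_{(0,u]}$ shows that $\Psi(u_y)=\kappa:=\sup\Psi\ge0$ for almost every $y\in(a,b)$. Consequently
$$F_n(u)-\nu G(u)=a\Psi(u)+\int_a^b\Psi(u\wedge u_y)\,dy\le b\kappa,$$
with equality whenever $\Psi(u)=\kappa$.

Put $\delta_+=b\kappa$, $\delta_-=a(\kappa-\Psi(1))$ and $\delta=\delta_++\delta_-$. Both $\delta_+$ and $\delta_-$ are nonnegative. Taking $u=1$ gives $\nu=1-\delta_++\delta_-$. Thus
$$F_n\le\nu G+\delta_+=G+\delta_+(1-G)+\delta_-G, \tag{B.3}$$
with equality at $u_y$ for almost every $y$. Consider such a point $u=u_y$.

If $y\ge1+\eta$, then $G(u)\ge(1+\eta)u$ and $1-G(u)\ge a(1-u)\ge a\eta/(1+\eta)$. By the definition of $Y_n$, also $F_n(u)\le(1+\eta)Q(u)+Y_n$. Equality in (B.3) gives $\delta_+\le C(\Delta(u)+Y_n)$.

If $y\le1-\eta$, then $1-G(u)\le(1-\eta)(1-u)$ and $G(u)\ge\eta$. Also $1-F_n(u)\ge(1-\eta)(1-Q(u))-Y_n$. Equality in (B.3) gives $\delta_-\le C(\Delta(u)+Y_n)$.

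Integrating these bounds over $y$ and using (B.2) gives $\delta\le C(A+Y_n)$.

If $\delta<1$, then $\nu>0$. The point $u_y$ maximizes $G(u)-yu$. By (B.3), for almost every $y\in(a,b)$ it also maximizes $F_n(u)-\nu yu$. Apart from finitely many $y$, the latter maximizer is unique and equals the length of $\{\tilde f_n\ge\nu y\}$. This identifies the level sets of $f$ and proves (ii).

**Part (iii).** The functions $f-1$ and $q-1-w$ are non-increasing and integrate to zero. By Chebyshev's integral inequality, their product has a nonnegative integral. Also, $w$ has oscillation at most one, and $F_n\le G+\delta$ by (B.3). Therefore
$$A=\int(f-1)(q-1)\ge\int wf\ge\int w\,dF_n-\delta.$$
The bound on $\delta$ from (ii) completes the proof. $\blacksquare$

**Lemma B.4 (Estimates for the scan).**

*(i) In the notation of Section 3.1, $\mathbb P_U(Z_j\ge y)\le Cy^2e^{-y^2/2}$ for $1\le y\le L^{1/12}$.*

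*(ii) Let $T=\sum_j\xi_j$ be a finite sum of indicators, where $\xi_j$ depends only on the values $V_n(u)$ with $2^j\le\omega(u)\le2^{j+2}$. Then $\operatorname{Var}T\le C\,\mathbb ET$.*

*Proof.* For (i), cut $I_j$ into $O(y^2)$ intervals on which $\omega$ varies by a factor of at most $r=1+y^{-2}$. The process $X(u)=\sqrt n(V_n(u)-u)/(1-u)$ is a martingale, and the scanned quantity is $X(u)/\sqrt{\omega(u)}$.

On a subinterval with right endpoint $v$, an exceedance implies $\sup_{u\le v}X(u)\ge y\sqrt{\omega(v)/r}$. Doob's inequality and Bernstein's bound on the binomial moment generating function bound its probability by
$$\exp\Bigl(-\frac{y^2}{2r\,(1+y/(3\sqrt{nv(1-v)}))}\Bigr)\le Ce^{-y^2/2}.$$
The last step uses $nv(1-v)\ge\sqrt L/4$ and $y^3\le L^{1/4}$. A union bound proves (i).

For (ii), let $u\le v$. Consider square-integrable functions $f,g$ of one uniform variable, supported in $(0,u]$ and $(v,1]$ respectively. Their covariance is $-\mathbb Ef\,\mathbb Eg$. Cauchy–Schwarz gives
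$$(\mathbb Ef)^2\le\omega(u)\operatorname{Var}f,\qquad(\mathbb Eg)^2\le\operatorname{Var}g/\omega(v).$$
Hence the maximal correlation between $U_1\mathbf 1\{U_1\le u\}$ and $U_1\mathbf 1\{U_1>v\}$ is at most $\sqrt{\omega(u)/\omega(v)}$.

For independent pairs of random variables, the maximal correlation between the two resulting vectors equals the largest maximal correlation of a single pair (Witsenhausen, 1975). It follows that
$$|\operatorname{Cov}(\xi_i,\xi_j)|\le2^{-|i-j|/2}\bigl(\operatorname{Var}\xi_i+\operatorname{Var}\xi_j\bigr).$$
Summing over $i,j$ and using $\operatorname{Var}\xi_j\le\mathbb E\xi_j$ proves (ii). $\blacksquare$
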